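\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Price of Hidden Bids in Contextual\\ Second-Price Pay-Per-Click Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a platform needs to know about past bids in order to learn click-through rates (CTRs) for second-price pay-per-click auctions. \citet{ZL} obtain $\sqrt T$ regret with algorithms that use the bids and $T^{2/3}$ regret with one that ignores them, and they suggest that the missing bids cause the gap. We prove that such a gap is unavoidable once the predictor class $\F$ leaves out a factor common to all ads in an auction, such as the user's readiness to click. This factor does not affect the ideal auction, and $\sqrt{T\log|\F|}$ regret remains achievable with the bids. However, every algorithm that sees only winners and clicks suffers $\Omega(T^{2/3}\log^{1/3}|\F|)$ regret, even with two ads and unlimited computation. An algorithm that also sees the bids up to scale, and hence knows all propensities, still suffers $\Omega(T^{3/5}\log^{2/5}|\F|)$ regret. We match both bounds for any fixed number of ads with bounded CTR ratios. Finally, we show that observing the payments restores $\widetilde O(\sqrt{T\log|\F|})$ regret without any other information about the bids.
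\end{abstract}

\section{Introduction}

In a second-price pay-per-click auction, the estimated click-through rates (CTRs) decide both which ad is shown and what it pays. The party that produces these estimates does not always see the bids. The auction may be run by an outside exchange, or the CTR model may be trained on click logs alone.

\citet{ZL} formulate CTR estimation as an online learning problem with adversarial contexts and bids, in which regret is the revenue lost relative to perfect estimates. For $N$ ads and a finite predictor class $\F$, their exponential weights algorithm has regret $O(\sqrt{NT\log|\F|})$ and relies on past bids. Their epsilon-greedy reduction to regression needs only winners and clicks, but its regret is of order $T^{2/3}$. They conjecture that this reduction cannot be improved because it does not use the bids. Their $\Omega(\sqrt{NT})$ lower bound does not separate the two kinds of learner, so it leaves open whether hiding the bids can force $T^{2/3}$ regret on \emph{every} algorithm.

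We show that it can. The auction depends on the estimates only through their ratios, so a predictor that is correct up to a common factor in each round earns exactly the benchmark revenue. We therefore ask $\F$ to model only the relative quality of the ads, and not how likely the current user is to click on anything. This costs nothing when the bids are visible. When they are hidden, the common factor becomes a confounder: it may be correlated with the bids, and the bids decide which ad is displayed. Table~\ref{tab} shows the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Feedback besides the winner and the click & Lower bound & Upper bound\\
\midrule
None & $T^{2/3}\log^{1/3}|\F|$ & $T^{2/3}\log^{1/3}|\F|$\\
All bids, up to a common scale & $T^{3/5}\log^{2/5}|\F|$ & $T^{3/5}\log^{2/5}|\F|$\\
The payment & $\sqrt T$ \ $(\dagger)$ & $\sqrt{T\log T\log|\F|}$\\
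All bids & $\sqrt T$ \ $(\dagger)$ & $\sqrt{T\log|\F|}$ \ $(\dagger)$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret for a fixed number of ads and bounded CTR ratios. Entries marked $(\dagger)$ follow from \citet{ZL}, whose lower bound needs $N\ge3$. The others are proved here.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:lower}, we prove our main result, the $T^{2/3}$ and $T^{3/5}$ lower bounds. Both come from one explicit two-ad example. The example can also be written as an exactly realizable instance, which gives a separation inside the original model of \citet{ZL}.
\item In Sections~\ref{sec:clicks} and~\ref{sec:relative}, we show that both lower bounds are tight in $T$ and $|\F|$. Epsilon-greedy with a scale-free update is optimal for click feedback. The exponent $3/5$ is attained by distorting the estimates at random, in proportion to their posterior \emph{variance}.
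\item In Section~\ref{sec:payments}, we show that the lower bounds disappear if the learner is told its own revenue. Thus an auctioneer does not have to disclose the bid vector, and the payment is worth polynomially more than exact knowledge of the propensities.
\end{enumerate}

\paragraph{Related works.}
The closest work is that of \citet{ZL}. For CTRs that are fixed over time and bounded away from zero, \citet{FLZ} obtain $\widetilde O(\sqrt T)$ regret with confidence bounds computed from clicks alone. Our example shows that this is no longer possible if the CTRs share a factor that fluctuates by order $T^{-1/3}$. The $T^{2/3}$ lower bounds of \citet{DK} and \citet{BSS} are caused by truthfulness across rounds, which we do not impose. \citet{Xie} also stresses that only relative CTR errors affect the auction, in a study of offline calibration. The effect of feedback on a \emph{bidder's} regret is characterized for first-price auctions by \citet{CCCFL}.

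An arbitrary term shared by all arms appears in semiparametric bandits \citep{GTMK,KWS}, where known propensities suffice for $\sqrt T$ regret. They do not suffice here, because an estimation error changes the price even when it does not change the winner. Our estimates act as an instrument for the displayed ad in the sense of \citet{IA}, an idea studied for bandits by \citet{Kallus}. The uninformative action in our example resembles the uninformative price of \citet{BR}. Finite partial monitoring games have no regret exponent strictly between $1/2$ and $2/3$ \citep{BFPRS}, while \citet{Lat} constructs infinite games with every such exponent. Here the exponent $3/5$ arises from a standard auction.

Our algorithms use exponential weights \citep{ACFS}, a partial likelihood in the style of \citet{Cox}, and bonuses related to those of \citet{Zhang} and \citet{CM}.

\section{Notations and Problem Setup}\label{sec:setup}

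\paragraph{General notations.}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\smax$ for the second largest entry of a vector. Ties are broken by a fixed order. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise. The all-one vector is $\one$, the standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Problem setup.}
We follow the protocol of \citet{ZL}. In each round $t\in[T]$:
\begin{enumerate}
\item The learner sees a context $x_t$ and $N_t$ ads, where $2\le N_t\le N$.
\item The learner chooses a nonzero estimate $u_t\in[0,1]^{N_t}$. At the same time, an adversary chooses bids $b_t\in(0,1]^{N_t}$ and CTRs $\rho_t\in[0,1]^{N_t}$.
\item The winner is $i_t=\argmax_i b_{t,i}u_{t,i}$, and its price per click is $d_t=\smax_j(b_{t,j}u_{t,j})/u_{t,i_t}\le1$.
\item A click $c_t\sim\mathrm{Bernoulli}(\rho_{t,i_t})$ is drawn, and the revenue is $c_td_t$.
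\end{enumerate}
The adversary may know the algorithm and everything that happened in earlier rounds. Rescaling $u_t$ changes nothing, so we allow any nonzero nonnegative vector. Let $r_t(u)$ be the expected revenue of $u$ given $b_t$ and $\rho_t$. The regret is
\[
\Reg=\sum_{t=1}^T(\OPT_t-c_td_t),\qquad \OPT_t=\smax_i\, b_{t,i}\rho_{t,i}.
\]

\begin{assumption}[Realizability up to scale]\label{asm}
The learner knows a finite class $\F$ of predictors with values in $[\kappa,1]$, where $\kappa>0$. There is an $f^*\in\F$ such that $\rho_{t,i}=g_tf^*(x_t,i)$ for all $t$ and $i$, where the factors $g_t\in[0,1]$ are arbitrary and unobserved.
\end{assumption}

The CTRs may be arbitrarily small, since $\kappa$ only bounds their ratios within an auction. By scale invariance, $\OPT_t=r_t(f^*(x_t,\cdot))$. We assume $T\ge3$ and $0<\log|\F|\le T$. The notations $\lesssim$ and $O^*(\cdot)$ hide a factor $(N/\kappa)^C$ with $C$ an absolute constant.

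\paragraph{Feedback models.}
After each round the learner observes $(i_t,c_t)$. Under \emph{click feedback} it observes nothing else. It additionally observes $b_t/\|b_t\|_\infty$ under \emph{relative-bid feedback}, $c_td_t$ under \emph{payment feedback}, and $b_t$ under \emph{full feedback}.

\paragraph{Comparison to full feedback.}
The IPS algorithm of \citet[Section~3]{ZL} runs exponential weights $q_t$ over $\F$ with the loss estimator
\[
\widehat\ell_{t,f}=\frac{\mathbb{I}\{f\text{ selects }i_t\}}{p_{t,i_t}}\bigl(1-c_td_t(f)\bigr).
\]
Here $p_t$ is the law of the winner (the propensities) and $d_t(f)$ is the price that $f$ would charge. For any $\rho_t$, this estimator is nonnegative, has mean $1-r_t(f(x_t,\cdot))$, and satisfies $\E\sum_fq_t(f)\widehat\ell_{t,f}^{\,2}\le N$. Their bound $O(\sqrt{NT\log|\F|})$ therefore holds under Assumption~\ref{asm} with the same proof. The estimator uses the bids twice, for propensities and for prices. Relative-bid feedback retains the propensities, and payment feedback retains one realized price.

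\section{Lower Bounds When Bids Are Hidden}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $1\le K\le T$. For each feedback model below, there is a class with $|\F|=2^K$, two ads and $\kappa\ge63/64$ such that every algorithm has an adversary satisfying Assumption~\ref{asm} for which
\[
\E[\Reg]\ge
\begin{cases}
2^{-12}\,T^{2/3}K^{1/3}&\text{under click feedback},\\
2^{-12}\,T^{3/5}K^{2/5}&\text{under relative-bid feedback}.
\end{cases}
\]
\end{theorem}

\paragraph{The example.}
Name the ads $+1$ and $-1$, let the contexts cycle through $[K]$, and fix $\delta\in(0,1/64]$. For $s\in\{\pm1\}^K$, let $f_s(x,i)=1$ if $i=s_x$, and $f_s(x,i)=1-\delta$ otherwise. The class consists of all the $f_s$.

Suppose $f^*=f_s$. In round $t$, the adversary picks a \emph{tilt} $\omega_t\in\{\pm1\}$. It then draws a low bidder $\ell_t\in\{\pm1\}$ and a number $U_t\in(0,1)$, uniformly and independently, and sets
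\[
m_t=\frac{3+\omega_t\ell_t}{4},\qquad b_{t,-\ell_t}=m_t,\qquad b_{t,\ell_t}=m_tU_t,\qquad g_t=\frac1{2f_s(x_t,-\ell_t)}.
\]
The high bidder always has CTR $1/2$, so a click depends on $s$ only when the low bidder wins. The tilt affects only the scale of the bids.

We describe an estimate $u$ by the ad $\xi\in\{\pm1\}$ that it favors and the number $\beta\in[0,1]$ with $u_{-\xi}=(1-\beta)u_\xi$. We also put $\phi=\xi\beta(1-\beta)$. In this section and in Appendix~\ref{app:lower}, $k=2$ for click feedback and $k=1$ for relative-bid feedback.

\begin{lemma}\label{lem:round}
Consider a round with context $x$, tilt $\omega$ and estimate $(\xi,\beta)$.
\begin{enumerate}
\item[(a)] The expected regret is at least $\frac1{16}\bigl(2\beta^2+\omega(s_x\delta-\phi)-16\delta^2\bigr)$.
\item[(b)] The law of the feedback does not depend on $\omega$. Its laws under the two values of $s_x$ have KL divergence at most $4\delta^2\beta^k$, in either order.
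\end{enumerate}
\end{lemma}

The lemma explains both exponents. The learner cannot see the tilt, so it loses order $\delta$ per round until it learns $s_x$. Learning $s$ requires $\delta^2\sum_t\beta_t^k=\Omega(K)$. On the other hand, keeping the regret below $T\delta$ forces $\beta_t$ to be $O(\sqrt\delta)$ on average. The two requirements conflict when $T\delta^{2+k/2}$ is small compared with $K$. The proofs are in Appendix~\ref{app:lower}.

The tilt in Theorem~\ref{thm:lower} is chosen adaptively. A constant tilt gives the same exponents with constant probability.

\begin{theorem}\label{thm:iid}
Let $K=1$ and let $T$ exceed an absolute constant. For every algorithm, there is an instance of the example with i.i.d.\ pairs $(b_t,g_t)$ on which, with probability at least $1/8$, $\Reg$ is at least the corresponding bound in Theorem~\ref{thm:lower}.
\end{theorem}

The hidden factor can also be absorbed into the class, so the separation holds under the exact realizability assumption of \citet{ZL}.

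\begin{corollary}\label{cor}
For each of the two feedback models, there is a known finite class $\F'$ with the following properties on instances where $\rho_t=f^*(x_t,\cdot)$ for some $f^*\in\F'$. The IPS algorithm run on $\F'$ with full feedback and a suitable learning rate has regret $O(\sqrt{KT})$, while the lower bound of Theorem~\ref{thm:lower} holds for every algorithm with the restricted feedback.
\end{corollary}

\begin{proof}
Use contexts $(t,x)$, and let $\F'$ consist of the distinct functions $((t,x),i)\mapsto f_s(x,i)/(2f_s(x,-\ell_t))$ indexed by $s\in\{\pm1\}^K$ and $\ell\in\{\pm1\}^T$. The adversary can draw $\ell$ in advance, so by averaging the lower bound holds for some fixed member of $\F'$. The auction and the IPS estimator depend on a member of $\F'$ only through $s$. Hence the IPS algorithm behaves on $\F'$ exactly as it does on $\F$.
\end{proof}

\section{Achieving $O(T^{2/3})$ Regret from Clicks}\label{sec:clicks}

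Our three algorithms share a template. They start from the uniform distribution $q_1$ on $\F$ and update $q_{t+1}(f)\propto q_t(f)W_t(f)$, where $W_t>0$ is computed from the feedback.

To analyze a round, we condition on the past and on $(x_t,b_t,g_t)$. We drop the index $t$ where possible, and write $n=N_t$ and $f_i=f(x_t,i)$. Let $\E_t$ average over the learner's randomness and the click, let $\E_q$ average over $f\sim q$, and put $\reg=\OPT-\E_t[c_td_t]$. Define the progress of a multiplier $W$ as
\[
I(W)=\E_t\bigl[\log W(f^*)-\log\E_qW(f)\bigr].
\]
This is the expected increase of $\log q(f^*)$. Telescoping and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\E[I(W_t)]\le\log|\F|,\qquad I(L)+I(M)\le2I(\sqrt{LM}).
\end{equation}

If the winner has law $p$, then its law given a click is proportional to $p_if^*_i$, whatever $g$ is. This suggests the multiplier
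\[
L_p(f)=\bigl(f_{i_t}/\langle p,f\rangle\bigr)^{c_t/2}.
\]

\begin{lemma}\label{lem:info}
Suppose the winner has law $p$, and let $\nu_f=\langle p,\rho\rangle/\langle p,f\rangle$. Then
\[
I(L_p)\ \ge\ \frac12\E_q\sum_ip_i\bigl(\sqrt{\rho_i}-\sqrt{\nu_ff_i}\bigr)^2
\ \ge\ \frac{g\kappa^2}{16}\sum_{i,j}p_ip_j\,\E_q\Bigl(\log\frac{f^*_j}{f^*_i}-\log\frac{f_j}{f_i}\Bigr)^2.
\]
\end{lemma}

The learner does not know $p$ in general. It can, however, \emph{explore} by playing $e_i$ for a uniformly random $i\in[n]$, which makes $p$ uniform. Let $L^{\mathrm{ex}}$ equal $L_p$ with uniform $p$ in exploration rounds, and equal $1$ in other rounds.

\begin{theorem}\label{thm:clicks}
Consider the algorithm that explores with probability $\varepsilon=\min\{1,(N\log|\F|/T)^{1/3}\}$, otherwise plays $f(x_t,\cdot)$ for $f\sim q_t$, and updates with $W_t=L^{\mathrm{ex}}$. It uses only click feedback and satisfies $\E[\Reg]\le10\,T^{2/3}(N\log|\F|)^{1/3}$.
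\end{theorem}

This bound does not depend on $\kappa$. The proofs are in Appendix~\ref{app:clicks}.

\section{Achieving $O(T^{3/5})$ Regret via Random Distortions}\label{sec:relative}

The next two algorithms play $\bar fe^\zeta$, where $\bar f$ is a positive central estimate and $\zeta\in\mathbb R^n$ is random. Let $l(\zeta)$ be the winner under $\bar fe^\zeta$, and define
\[
i_0=l(0),\qquad j_0=\argmax_{j\ne i_0}b_j\rho_j,\qquad \tau(\zeta)=\zeta_{l(\zeta)}-\zeta_{i_0},\qquad Y^f_{ij}=\log\frac{f_j}{\bar f_j}-\log\frac{f_i}{\bar f_i}.
\]
We abbreviate $Y=Y^{f^*}$. The following lemma separates the effect of $\zeta$ on the price from its effect on the winner.

\begin{lemma}\label{lem:distort}
Let $\bar r=\rho_{i_0}b_{j_0}\bar f_{j_0}/\bar f_{i_0}$. Then $\bar r\le g$ and $\OPT\le\bar r\exp(Y_{i_0j_0})$. Moreover, every $\zeta$ satisfies $\tau(\zeta)\ge0$ and
\[
r(\bar fe^\zeta)\ge\bar r\exp\bigl(\zeta_{j_0}-\zeta_{i_0}+Y_{i_0l(\zeta)}-2\tau(\zeta)\bigr).
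\]
\end{lemma}

Mean-zero noise of size $h$ on a log-ratio raises the means of both the ratio and its reciprocal by order $h^2$, a fact known as Siegel's paradox \citep{Siegel}. Noise therefore raises the expected price whichever ad is ahead. It costs order $h$ when it changes the winner, but this happens only in rounds where clicks are informative.

For a log-ratio with posterior variance $\sigma^2$, we take $h\approx\gamma\sigma^2$. The cost is then about $\gamma$ times the progress, and the pricing error left uncovered is of order $\min\{\sigma,\sigma^2/h^2\}\le\gamma^{-2/3}$. Algorithm~\ref{alg:relative} uses a shortest-path metric to arrange this for all pairs of ads at once.

\begin{algorithm}[h]
\caption{Exponential weights with variance-sized distortions}\label{alg:relative}
Set $\gamma=(T/\log|\F|)^{3/5}$, $H=\sqrt{8N}/\kappa$ and $\eta=\kappa^2/(32(1+H)\gamma)$. In each round:
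\begin{enumerate}
\item Let $\bar f=\exp(\E_q\log f)$ and $\sigma_{ij}^2=\E_q(Y^f_{ij})^2$.
\item Let $D_{ij}$ be the shortest-path distance in the complete graph on $[n]$ with edge lengths $\min\{H,\gamma\sigma^2_{ij}\}$.
\item With probability $1/2$, set $\zeta=0$. Otherwise set $\zeta=\pm(D_{k1},\dots,D_{kn})$, with a uniform sign and a uniform $k\in[n]$. Play $\bar fe^\zeta$.
\item Compute the law $p$ of $l(\zeta)$ from the relative bids. Update with $W=\sqrt{L_p\,e^{\eta B}}$, where
\[
B(f)=\max_{i,j}\bigl(\exp(Y^f_{ij})-1-D_{ij}^2/(8N)\bigr)_+.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:relative}
Under relative-bid feedback, Algorithm~\ref{alg:relative} satisfies $\E[\Reg]\lesssim T^{3/5}\log^{2/5}|\F|$.
\end{theorem}

The proofs are in Appendix~\ref{app:relative}. The algorithm needs only $p$, so the same rate is optimal when the auctioneer reports the propensities instead of the relative bids.

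\section{Recovering $\widetilde O(\sqrt T)$ Regret via Payments}\label{sec:payments}

Under payment feedback the learner knows neither the propensities nor what another estimate would have earned. We combine three ideas to deal with this.

First, exploring at a rate of about $1/\sqrt T$ pays for all terms that are quadratic in the estimation error. Second, for the linear terms, we round each predictor at random to one of $O(N\log T)$ \emph{anchors} and run a bandit algorithm over the anchors, with payments as rewards. This is similar in spirit to the kernels of \citet{BLE}. Third, rounding loses revenue when it changes the winner, so we compensate each predictor with a bonus. We cancel the average of these bonuses with a test of the identity $\rho_l/f^*_l=\rho_i/f^*_i$. The test has mean zero for $f^*$, whatever the bids and the hidden factor are.

\paragraph{Anchors.}
We use reciprocal coordinates, in which this identity is linear:
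\[
\bar f_l=\frac1{\E_q[f_1/f_l]},\qquad X^f_l=1-\frac{\bar f_lf_1}{f_l},\qquad\Sigma=\E_q\bigl[X^f(X^f)^\top\bigr].
\]
Note that $\E_qX^f=0$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_1^2,\dots,\sigma_n^2$.

Let $\lambda^f$ be the law of the following random vector. With probability $1/2$, output $0$. Otherwise draw $k\in[n]$ uniformly and put $y=2n\langle X^f,v_k\rangle$. If $|y|\notin[1/T,1/2]$, output $0$. If $|y|\in[1/T,1/2]$, let $R$ be the power of two in $[2|y|,4|y|)$, and output $\pm Rv_k$ with probabilities $(1\pm y/R)/2$. The anchors are the points in the support of $\bar\lambda=\E_q\lambda^f$, and sums over $a$ range over the anchors.

\paragraph{Scores.}
With $\Sigma^\dagger$ denoting the pseudoinverse, define
\[
z^f(a)=\lambda^f(a)\,a+\bar\lambda(a)\,(a^\top\Sigma^\dagger X^f)(\one-X^f).
\]
The first term produces the bonus and the second produces the test. After playing anchor $A$, the learner computes
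\begin{equation}\label{eq:score}
\widehat S(f)=\frac1{\bar\lambda(A)}\biggl[\lambda^f(A)\,c_td_t+\frac{6c_t}{\kappa\bar f_{i_t}}\Bigl(z^f(A)-\mathbb I\{A=0\}\sum_az^f(a)\Bigr)_{i_t}\biggr].
\end{equation}
Let $V(f)=\sum_a\bar\lambda(a)\max\widehat S(f)^2$, where the maximum is over $(i_t,c_t,d_t)\in[n]\times\{0,1\}\times[0,1]$ with $A=a$. This is a known upper bound on the second moment of $\widehat S(f)$.

\begin{algorithm}[h]
\caption{Exponential weights over anchors}\label{alg:payments}
Set $\varepsilon=\sqrt{\log|\F|/(T\log T)}$ and $\eta=\varepsilon(\kappa/N)^{C_0}$, for a sufficiently large absolute constant $C_0$. In each round:
\begin{enumerate}
\item With probability $\varepsilon$, explore and set $\widehat S=0$. Otherwise draw $A\sim\bar\lambda$, play $\bar fe^A$, and compute $\widehat S$ by \eqref{eq:score}.
\item Update with $W=\sqrt{L^{\mathrm{ex}}M}$, where $\mathrm{clip}$ is the projection onto $[-1,1]$ and
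\[
M(f)=\exp\bigl(\mathrm{clip}(\eta\widehat S(f))+\min\{\eta^2V(f),2\}\bigr).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:payments}
Under payment feedback, Algorithm~\ref{alg:payments} satisfies $\E[\Reg]\lesssim\sqrt{T\log T\log|\F|}$.
\end{theorem}

The proof is in Appendix~\ref{app:payments}.

\paragraph{Discussion and open questions.}
Our bounds measure a class by its size up to scale. They show that hiding the bids can by itself force $T^{2/3}$ regret, which is the explanation proposed by \citet{ZL}. Their formal conjecture concerns the decision-estimation coefficient of one particular reduction, and we do not evaluate that coefficient. Our algorithms enumerate $\F$, as the IPS algorithm does, and we have not optimized their dependence on $N$ and $\kappa$. We also leave open the optimal \emph{expected} regret against oblivious adversaries. Regret can be negative in this problem, so Theorem~\ref{thm:iid} does not determine it.

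\appendix

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
(a) When ad $\xi$ is the low bidder, its CTR is $(1+\Delta)/2$, where $\Delta=(1-\delta)^{-s_x\xi}-1$ and $|\Delta|\le2\delta$. There are two cases.

If $\ell=-\xi$, the high bidder wins and pays $mU(1-\beta)$ per click. The expected revenue is $m(1-\beta)/4$.

If $\ell=\xi$, the high bidder wins when $U<1-\beta$ and pays $mU/(1-\beta)$ per click, which again contributes $m(1-\beta)/4$. With the remaining probability $\beta$, the low bidder wins and pays $m(1-\beta)$ per click.

Averaging over $\ell$, we find that $16$ times the expected revenue equals
\[
3(1-\beta)+(3+\omega\xi)\beta(1-\beta)(1+\Delta)
=3-3\beta^2+\omega\phi+(3+\omega\xi)\beta(1-\beta)\Delta.
\]
The benchmark is the revenue of $(\xi,\beta)=(s_x,\delta)$, for which the left side equals $3+\omega s_x\delta$. The last term on the right is at most $8\delta\beta\le\beta^2+16\delta^2$. Subtracting proves (a).

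(b) The winner, the click and the relative bids do not depend on $m$, and hence not on $\omega$. The two possible CTRs of the low bidder are $(1-\delta)/2$ and $1/(2(1-\delta))$. They lie in $[3/8,2/3]$ and differ by at most $7\delta/6$. For means $y,y'$ in this interval, the Bernoulli KL divergence is at most $(y-y')^2/(y'(1-y'))\le\frac92(y-y')^2$. Note that $\frac92(7/6)^2\le8$.

Under relative-bid feedback, the learner sees $(\ell,U)$, whose law does not depend on $s$. The click depends on $s_x$ only if the low bidder wins, which has probability $\beta/2$. The divergence is thus at most $4\delta^2\beta$.

Under click feedback, ad $\xi$ wins with probability $(1+\beta)/2$. If the other ad wins, it is the high bidder and has CTR $1/2$. Given that $\xi$ wins, it is the low bidder with probability $\beta/(1+\beta)$. The divergence is thus at most $\frac{1+\beta}2\cdot8\delta^2\bigl(\frac\beta{1+\beta}\bigr)^2\le4\delta^2\beta^2$.
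\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta=\frac1{64}(K/T)^{2/(4+k)}$. Then
\begin{equation}\label{eq:delta}
T\delta^{2+k/2}\le K/32,\qquad16\delta^2\le\delta/4,
\end{equation}
and the claimed bound is $T\delta/64$.

An algorithm specifies the law of its next estimate given its history of estimates and feedback. Let $\mu_t$ be the mean of $\phi_t$ under this law. It is a function of the history, and the function does not depend on $s$. The adversary chooses $\omega_t$ so that $\omega_t(s_{x_t}\delta-\mu_t)\ge0$.

Let $P_s$ and $\E_s$ denote the law of the history and its expectation under $f_s$. Let $\overline\E$ also average over a uniform $s$, and put $Q=\sum_t\overline\E\beta_t^2$. Lemma~\ref{lem:round}(a) gives
\begin{equation}\label{eq:lb}
16\,\overline\E[\Reg]\ge2Q+\sum_t\overline\E|s_{x_t}\delta-\mu_t|-T\delta/4.
\end{equation}
If $Q\ge T\delta$, we are done. Otherwise Jensen's inequality gives $\sum_t\overline\E\beta_t^k\le T\delta^{k/2}$, and we apply Assouad's method.

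Let $s^x$ be $s$ with coordinate $x$ flipped, and let $\theta_x$ be the average over $s$ of $\mathrm{TV}(P_s,P_{s^x})$. By the chain rule and Lemma~\ref{lem:round}(b),
\[
\mathrm{KL}(P_s\|P_{s^x})\le4\delta^2\sum_{t:x_t=x}\E_s\beta_t^k.
\]
The inequalities of Pinsker and Jensen, together with \eqref{eq:delta}, now give
\[
\frac1K\sum_x\theta_x\le\sqrt{2T\delta^{2+k/2}/K}\le\frac14.
\]
Since $|\delta-\mu|+|\delta+\mu|\ge2\delta$ for all $\mu$, pairing $s$ with $s^{x_t}$ yields $\overline\E|s_{x_t}\delta-\mu_t|\ge\delta(1-\theta_{x_t})$. Each context occurs at most $2T/K$ times, so $\sum_t\theta_{x_t}\le T/2$. The sum in \eqref{eq:lb} is therefore at least $T\delta/2$. Hence $\overline\E[\Reg]\ge T\delta/64$, and some $s$ attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Use the same $\delta$ with $K=1$ and a constant tilt $\omega$. By Lemma~\ref{lem:round}(b), $P_s$ does not depend on $\omega$. For $s=\pm1$, define
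\[
\mathcal E_s=\Bigl\{\sum_t\beta_t^2\ge T\delta/2\Bigr\}\cup\Bigl\{s\sum_t\phi_t\le0\Bigr\}.
\]
At least one of these two events always occurs.

Stop the history at the first estimate that brings $\sum\beta_t^2$ to at least $T\delta/2$, before its feedback arrives. Both events are determined by the stopped history. Over the rounds whose feedback it contains, $\sum\beta_t^k\le T\delta^{k/2}$. Its two laws therefore have KL divergence at most $4T\delta^{2+k/2}\le1/8$, and total variation distance at most $1/4$. It follows that $P_s(\mathcal E_s)\ge3/8$ for some $s$.

On $\mathcal E_s$, at least one sign $\omega$ satisfies
\[
2\sum_t\beta_t^2+\omega\Bigl(sT\delta-\sum_t\phi_t\Bigr)\ge T\delta.
\]
Some fixed $\omega$ therefore does so with probability at least $3/16$. On that event, Lemma~\ref{lem:round}(a) and \eqref{eq:delta} show that the conditional expected regrets sum to at least $3T\delta/64$.

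The realized regret differs from this sum by a martingale with variance at most $T$. By Chebyshev's inequality, the difference exceeds $4\sqrt T$ with probability at most $1/16$. Thus $\Reg\ge3T\delta/64-4\sqrt T$ with probability at least $1/8$, and this is at least $T\delta/64$ for large $T$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:clicks}}\label{app:clicks}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
All terms vanish if $g=0$, so assume $g>0$. Let $\pi_f(i)=p_if_i/\langle p,f\rangle$. A click occurs with probability $\langle p,\rho\rangle$, and given a click the winner has law $\pi_{f^*}$. Using $-\log y\ge1-y$, we get
\[
I(L_p)=-\langle p,\rho\rangle\,\E_{i\sim\pi_{f^*}}\log\E_q\sqrt{\frac{\pi_f(i)}{\pi_{f^*}(i)}}
\ \ge\ \frac{\langle p,\rho\rangle}2\,\E_q\sum_i\Bigl(\sqrt{\pi_{f^*}(i)}-\sqrt{\pi_f(i)}\Bigr)^2.
\]
This is the first inequality.

For the second, put $y_i=\log(\rho_i/(\nu_ff_i))$. Both $\rho_i$ and $\nu_ff_i$ are at least $g\kappa^2$, so $(\sqrt{\rho_i}-\sqrt{\nu_ff_i})^2\ge g\kappa^2y_i^2/4$. Finally, $\sum_ip_iy_i^2\ge\frac12\sum_{i,j}p_ip_j(y_i-y_j)^2$.
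\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clicks}]
The claim is trivial if $\varepsilon=1$, and rounds with $g=0$ have no regret. Otherwise fix $f$, take $p$ uniform, and let $u=\nu_ff$ and $h_f=\|\sqrt\rho-\sqrt u\|$. Let $i$ and $d$ be the winner and the price under $u$, which are the same as under $f$. Then
\[
\OPT\le\smax_jb_ju_j+\|\rho-u\|_\infty=du_i+\|\rho-u\|_\infty\le r(f)+2\|\rho-u\|_\infty.
\]
Since $\|\rho-u\|_\infty\le h_f(2+h_f)$ and $\OPT\le1$, we obtain $\OPT-r(f)\le6h_f$.

Lemma~\ref{lem:info} gives $I(L^{\mathrm{ex}})\ge\varepsilon\,\E_qh_f^2/(2N)$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality,
\[
\E[\Reg]\le\varepsilon T+6\sqrt{2NT\log|\F|/\varepsilon}\le10\,T^{2/3}(N\log|\F|)^{1/3}.\qedhere
\]
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:relative}}\label{app:relative}

\begin{proof}[Proof of Lemma~\ref{lem:distort}]
Ad $i_0$ maximizes $b_i\bar f_i$, so $\bar r\le\rho_{i_0}b_{i_0}\le g$. The definition of $j_0$ gives $\OPT\le b_{j_0}\rho_{j_0}=\bar r\exp(Y_{i_0j_0})$.

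Write $l=l(\zeta)$ and $\tau=\tau(\zeta)$. From $b_l\bar f_le^{\zeta_l}\ge b_{i_0}\bar f_{i_0}e^{\zeta_{i_0}}\ge b_l\bar f_le^{\zeta_{i_0}}$, we get $\tau\ge0$. Note also that $\rho_l/\bar f_l=\exp(Y_{i_0l})\rho_{i_0}/\bar f_{i_0}$.

If $l\ne j_0$, the second highest score is at least that of $j_0$. The revenue is then at least $\bar r\exp(Y_{i_0l}+\zeta_{j_0}-\zeta_{i_0}-\tau)$, which suffices.

If $l=j_0$, the second highest score is at least $b_{i_0}\bar f_{i_0}e^{\zeta_{i_0}}\ge b_{j_0}\bar f_{j_0}e^{\zeta_{i_0}}$. The revenue is then at least $\bar r\exp(Y_{i_0l}-\tau)$. In this case $-\tau=\zeta_{j_0}-\zeta_{i_0}-2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
The numbers $\sigma_{ij}$ satisfy the triangle inequality. A simple path from $i$ to $j$ either contains an edge of length $H$ or, by Cauchy--Schwarz, has length at least $\gamma\sigma_{ij}^2/N$. Hence
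\begin{equation}\label{eq:metric}
\min\{H,\gamma\sigma_{ij}^2/N\}\le D_{ij}\le\min\{H,\gamma\sigma_{ij}^2\}.
\end{equation}
The distortion satisfies $|\zeta_j-\zeta_i|\le D_{ij}$ and $\E_t[\zeta_j-\zeta_i]=0$. Considering $k=i$ with the positive sign shows that $\E_t(\zeta_j-\zeta_i)_+^2\ge D_{ij}^2/(4N)$.

\emph{The regret of one round.}
The function $\psi(y)=1+y+y_+^2/2$ is increasing and at most $e^y$, and it is $(1+H)$-Lipschitz on $(-\infty,H]$. Lemma~\ref{lem:distort} therefore gives
\[
r(\bar fe^\zeta)\ge\bar r\,\psi(\zeta_{j_0}-\zeta_{i_0})-g(1+H)\bigl(|Y_{i_0l(\zeta)}|+2D_{i_0l(\zeta)}\bigr).
\]
Take expectations and use $\OPT\le\bar r\exp(Y_{i_0j_0})$ and $\bar r\le1$. Then apply $|y|\le\gamma y^2+1/\gamma$ and \eqref{eq:metric}:
\begin{align*}
\reg&\le B(f^*)+g(1+H)\sum_lp_l\bigl(|Y_{i_0l}|+2D_{i_0l}\bigr)\\
&\le B(f^*)+2(1+H)\gamma g\sum_lp_l\bigl(Y_{i_0l}^2+\sigma_{i_0l}^2\bigr)+\frac{1+H}\gamma.
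\end{align*}
Since $p_{i_0}\ge1/2$ and $\E_qY^f_{ij}=0$, Lemma~\ref{lem:info} gives $I(L_p)\ge\frac{g\kappa^2}{16}\sum_lp_l(Y_{i_0l}^2+\sigma_{i_0l}^2)$. The middle term is thus at most $I(L_p)/\eta$.

Next, $\exp(Y^f_{ij})\le\kappa^{-2}$ and $\gamma\ge1$, so $0\le\eta B\le1$. It follows that $I(e^{\eta B})\ge\eta B(f^*)-2\eta\E_qB$. By \eqref{eq:potential},
\begin{equation}\label{eq:relround}
\reg\le\frac2\eta I(W)+2\E_qB+\frac{1+H}\gamma.
\end{equation}

\emph{The average bonus.}
Bound the maximum in $B$ by a sum over pairs $(i,j)$. A pair contributes zero if $\sigma_{ij}=0$. It also contributes zero if $D_{ij}=H$, because $H^2/(8N)=\kappa^{-2}$.

For every other pair, \eqref{eq:metric} gives $D_{ij}^2/(8N)\ge w$, where $w=\gamma^2\sigma_{ij}^4/(8N^3)$. Also $\exp(Y^f_{ij})-1\le Z$, where $Z=\kappa^{-2}|Y^f_{ij}|$. The pair thus contributes at most
\[
\E_q(Z-w)_+\le\min\Bigl\{\E_qZ,\frac{\E_qZ^2}{4w}\Bigr\}\lesssim\min\Bigl\{\sigma_{ij},\frac1{\gamma^2\sigma_{ij}^2}\Bigr\}\le\gamma^{-2/3}.
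\]
Summing \eqref{eq:relround} and using \eqref{eq:potential} gives $\E[\Reg]\lesssim\gamma\log|\F|+T\gamma^{-2/3}$. Substituting the value of $\gamma$ completes the proof.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:payments}}\label{app:payments}

Write $X=X^{f^*}$ and $r_a=r(\bar fe^a)$. Every $\bar f_l$ lies in $[\kappa,1/\kappa]$, and every $1-X^f_l$ lies in $[\kappa^2,\kappa^{-2}]$. The definitions give
\begin{equation}\label{eq:coord}
\frac{\rho_l}{\bar f_l}=\frac{\rho_1}{1-X_l},\qquad\exp(Y_{ij})=\frac{1-X_i}{1-X_j}.
\end{equation}
There are $O(N\log T)$ anchors, each of norm at most $1$, and $\bar\lambda(0)\ge1/2$. Since $q$ has full support, every $\lambda^f$ is supported on the anchors. The rounding satisfies
\begin{equation}\label{eq:rounding}
\lambda^f(-a)\le3\lambda^f(a),\qquad
\sum_{a\parallel v_k}\lambda^f(a)\|a\|^2\le32n\langle X^f,v_k\rangle^2,\qquad
\Bigl\|\sum_a\lambda^f(a)a-X^f\Bigr\|\lesssim\|X^f\|^2+\frac1T.
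\end{equation}
The first two claims follow from $2|y|\le R<4|y|$. For the third, the rounding preserves the mean of each coordinate $w=\langle X^f,v_k\rangle$ unless $|2nw|\notin[1/T,1/2]$, and in that case $|w|\le1/T+4nw^2$.

For a vector $z$, define
\[
J_a(z)=\frac{\rho_{l(a)}z_{l(a)}}{\bar f_{l(a)}}-\frac{\rho_{i_0}z_{i_0}}{\bar f_{i_0}},\qquad\text{and let}\qquad
S(f)=\sum_a\Bigl(\lambda^f(a)r_a+\frac6\kappa J_a(z^f(a))\Bigr).
\]
By \eqref{eq:score}, $\E_t\widehat S(f)=(1-\varepsilon)S(f)$.

\begin{lemma}\label{lem:score}
The scores satisfy:
\begin{enumerate}
\item[(a)] $\E_qS(f)=\sum_a\bar\lambda(a)r_a$;
\item[(b)] $S(f^*)\ge\OPT-O^*(g\|X\|^2+1/T)$;
\item[(c)] $\E_qV(f)\lesssim\log T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonzero anchor is parallel to some $v_k$ with $\sigma_k>0$, so $\Sigma\Sigma^\dagger a=a$ for every anchor. Since $\E_qX^f=0$, we get $\E_qz^f(a)=\bar\lambda(a)(a-\Sigma\Sigma^\dagger a)=0$. The claim follows because $J_a$ is linear.

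(b) Let $\lambda=\lambda^{f^*}$, $\widetilde X=\sum_a\lambda(a)a$, $\bar\tau=\sum_a\lambda(a)\tau(a)$ and $\mathrm{err}=\|X\|^2+1/T$. By \eqref{eq:coord}, \eqref{eq:rounding} and Taylor's theorem, both $Y_{ij}$ and $\exp(Y_{ij})-1$ are within $O^*(\mathrm{err})$ of $\widetilde X_j-\widetilde X_i$. Apply Lemma~\ref{lem:distort} with $e^y\ge1+y$ and average over $a\sim\lambda$. The terms $\widetilde X_{j_0}-\widetilde X_{i_0}$ cancel, leaving
\begin{equation}\label{eq:roundloss}
\OPT-\sum_a\lambda(a)r_a\le\bar r\Bigl(2\bar\tau+\sum_a\lambda(a)\bigl(\widetilde X_{i_0}-\widetilde X_{l(a)}\bigr)\Bigr)+O^*(g\,\mathrm{err}).
\end{equation}

We now bound the sum on the right. Let $\alpha_l=\log(b_l\bar f_l)$, which is largest at $i_0$. Take anchors $a$ and $a'$, with winners $l$ and $l'$. Since $l$ wins under $a$, we have $\alpha_{i_0}-\alpha_l\le\tau(a)$. Since $l'$ wins under $a'$,
\[
\alpha_l+a'_l\le\alpha_{l'}+a'_{l'}\le\alpha_{i_0}+a'_{i_0}+\tau(a').
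\]
Hence $a'_l-a'_{i_0}\le\tau(a)+\tau(a')$. Replace $a'$ by $-a'$ and average over $a'\sim\lambda$. Using $\tau\ge0$ and the first claim in \eqref{eq:rounding}, we obtain
\[
\widetilde X_{i_0}-\widetilde X_{l(a)}\le\tau(a)+3\bar\tau.
\]
The right side of \eqref{eq:roundloss} is therefore at most $6g\bar\tau+O^*(g\,\mathrm{err})$.

It remains to show that the bonus covers this loss. By \eqref{eq:coord},
\[
J_a(\one-X)=0,\qquad J_a(a)\ge\rho_1\tau(a)-O^*(g\|X\|\|a\|).
\]
Moreover $\rho_1\ge\kappa g$, and \eqref{eq:rounding} gives $\sum_a\lambda(a)\|a\|\lesssim\|X\|$. Thus
\[
\frac6\kappa\sum_aJ_a(z^{f^*}(a))=\frac6\kappa\sum_a\lambda(a)J_a(a)\ge6g\bar\tau-O^*(g\|X\|^2),
\]
which proves (b).

(c) We have $\|z^f(a)\|\lesssim\lambda^f(a)+\bar\lambda(a)|a^\top\Sigma^\dagger X^f|$. For the term with $A=0$, we use $\bar\lambda(0)\ge1/2$ and $\|\sum_az^f(a)\|^2\le\sum_a\|z^f(a)\|^2/\bar\lambda(a)$. Together these give
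\[
V(f)\lesssim\sum_a\frac{\lambda^f(a)^2}{\bar\lambda(a)}+\sum_a\bar\lambda(a)(a^\top\Sigma^\dagger X^f)^2.
\]
Under $\E_q$, the first sum is at most the number of anchors, because $\lambda^f(a)\le1$. The second becomes $\sum_{k:\sigma_k>0}\sigma_k^{-2}\sum_{a\parallel v_k}\bar\lambda(a)\|a\|^2$, which is at most $32n^2$ by \eqref{eq:rounding}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:payments}]
We bound the two terms of $I(M)$, using $|y-\mathrm{clip}(y)|\le y^2$ and $\E_t\widehat S(f)^2\le V(f)$.

If $\eta^2V(f^*)\le2$, then $\E_t\log M(f^*)\ge\eta(1-\varepsilon)S(f^*)$. Otherwise $\log M(f^*)\ge1\ge\eta\,\OPT$. In both cases, Lemma~\ref{lem:score}(b) gives
\[
\E_t\log M(f^*)\ge\eta\bigl(\OPT-\varepsilon-O^*(g\|X\|^2+1/T)\bigr).
\]

Next, put $y=\log M(f)\in[-1,3]$. Then $\E_ty\le\eta(1-\varepsilon)S(f)+2\eta^2V(f)$ and $\E_ty^2\le6\eta^2V(f)$. Since $e^y\le1+y+2y^2$ on this interval,
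\[
\E_tM(f)\le1+\eta(1-\varepsilon)S(f)+14\eta^2V(f).
\]
Exploration earns no revenue, so Lemma~\ref{lem:score}(a) gives $(1-\varepsilon)\E_qS(f)=\E_t[c_td_t]$. By Jensen's inequality and Lemma~\ref{lem:score}(c),
\[
\E_t\log\E_qM(f)\le\eta\,\E_t[c_td_t]+O^*(\eta^2\log T).
\]
Combining the two bounds yields
\[
\reg\le\frac{I(M)}\eta+\varepsilon+O^*\bigl(g\|X\|^2+1/T+\eta\log T\bigr).
\]

Finally, exploration pays for the quadratic term. Apply Lemma~\ref{lem:info} with uniform $p$, and keep only the pairs with $i=1$:
\[
I(L^{\mathrm{ex}})\gtrsim\varepsilon g\,\E_q\bigl\|\log(\one-X)-\log(\one-X^f)\bigr\|^2\gtrsim\varepsilon g\,\E_q\|X-X^f\|^2\ge\varepsilon g\|X\|^2.
\]
None of the hidden factors so far depends on $C_0$. For $C_0$ large enough, the term $O^*(g\|X\|^2)$ is therefore at most $I(L^{\mathrm{ex}})/\eta$. By \eqref{eq:potential} and $\eta\le\varepsilon$,
\[
\E[\Reg]\le\frac{2\log|\F|}\eta+O^*(\varepsilon T\log T+1)\lesssim\sqrt{T\log T\log|\F|}.\qedhere
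\]
\end{proof}

\end{document}
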